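\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Spd}{\mathbb{S}}
\newcommand{\e}{\epsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Small Temporary and Transient Price Impact]{A Direct Proof of the Value Expansion for Small Temporary and Transient Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

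\begin{document}

\begin{abstract}
Ekren and Muhle-Karbe used viscosity solutions to expand the value of a mean-variance portfolio problem with small temporary and transient price impact. We derive their expansion, locally uniformly in the initial data, by truncating the covariance matrix and completing a square. We assume that the covariance matrix is uniformly positive definite and that a fourth-moment bound holds. Both conditions follow from theirs, and their comparison principle is not needed. Under two further conditions, also implied by theirs, the same computation shows that their trading rate is asymptotically optimal.
\end{abstract}

\maketitle

\section{Introduction}

A large investor pays for liquidity in two ways. Fast trading worsens the price of the current order, and it leaves a displacement in the market price that takes time to fade. \citet{GP16} include both effects in a dynamic mean-variance problem. With general price dynamics this problem is hard to solve, which motivates expansions around the frictionless market.

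For temporary impact alone, such an expansion was proved by \citet{MMS17} with the homogenization method of \citet{ST13}. \citet{EMK19}, henceforth EMK, treat both frictions together. Their main theorem expresses the first-order loss through an algebraic Riccati equation and the quadratic variation of the frictionless portfolio. Its proof takes four sections. It introduces upper and lower semilimits of the rescaled loss, shows by perturbed test functions that these are viscosity semisolutions of a second-order equation, and identifies them through a comparison principle, which is one of the hypotheses. A second comparison argument, for a degenerate first-order equation, then determines the dependence on the initial position and displacement.

Probabilistic methods are available for neighboring problems. \citet{CRT17a,CRT17b} freeze the coefficients of finite-horizon tracking problems and obtain asymptotic lower bounds and matching feedback strategies, with convergence in probability. \citet{CHM20} use convex duality for small nonlinear temporary impact. \citet{BSV17} solve a scalar quadratic tracking problem explicitly, and \citet{NV26} find its convergence rates and apply them to execution with transient impact. For the model considered here, \citet{CSZ25} derive formal expansions under multiscale stochastic volatility. We know of no proof of the theorem of EMK other than the original one.

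This note gives a proof by direct verification. The loss is essentially a quadratic tracking cost, so it is natural to apply It\^o's formula to the quadratic form given by the Riccati equation. The obstacle is that the Riccati solution moves with the covariance matrix. This creates error terms with unbounded coefficients, which are not controlled by the second moments of an admissible strategy. We therefore lower the covariance matrix to a constant outside a compact set, \emph{before} solving the Riccati equation. The result is one identity, Proposition~\ref{prop:identity}, which writes the cost of any strategy as an approximation of the claimed limit, plus two nonnegative terms, plus a small error. Dropping the two terms gives the lower bound. For the upper bound, a feedback control cancels the first term and one moment estimate controls the second.

Several ingredients are borrowed. The integration by parts in Lemma~\ref{lem:tracking} is the one in EMK (Lemma~A.2), which refines \citet[Lemma~1]{GP16}. EMK (Section~8) also apply It\^o's formula to the quadratic form, but only along their candidate policy; our Section~\ref{s.policy} is a shortened form of that argument. Completion of squares and Lyapunov moment estimates are classical. What we add is the truncation, together with the uniform Riccati bounds that allow it to be removed. No result of EMK is used without proof. Apart from standard stochastic calculus, we cite only the textbook theorem on the deterministic linear regulator.

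Section~\ref{s.model} describes the model and Section~\ref{s.main} states the results. Section~\ref{s.estimates} reduces them to a tracking problem. The value expansion is proved in Section~\ref{s.expansion} and the optimality of the policy in Section~\ref{s.policy}. Appendix~\ref{s.app} treats the Riccati equation.

\subsection*{Notation}
The symmetric positive definite $n\times n$ matrices form the set $\Spd_n$. Symmetric matrices are ordered as quadratic forms, and $|\cdot|$ is the Euclidean or Frobenius norm. For $M\geq0$ we put $|x|_M^2=x^\top Mx$. For a process $Z$,
\[
\E_\rho[Z]:=\E\Big[\int_0^\infty e^{-\rho t}Z_t\,dt\Big],\qquad \|Z\|:=\E_\rho\big[|Z|^2\big]^{1/2}.
\]
Functions of the factor variable are evaluated at $Y_t$ when they are used as processes. Results of EMK are numbered as in the arXiv version.

\section{Model}\label{s.model}

\subsection{Financial Market}
The setting is that of EMK. Let $W$ be a $q$-dimensional Brownian motion on a filtered probability space, and let $\cD$ be $\R^n\times\R^m$ or $(0,\infty)^n\times\R^m$. The factor process $Y=Y^y$ takes values in $\cD$ and solves
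\[
dY_t=\mu_Y(Y_t)\,dt+\sigma_Y(Y_t)\,dW_t,\qquad Y_0=y,
\]
with Lipschitz coefficients of class $C^2$. Write $\cL$ for its generator and $\cG_j=\sum_i\sigma_Y^{ij}\partial_{y_i}$. Then
\[
d\phi(Y_t)=\cL\phi\,dt+\sum_{j=1}^q\cG_j\phi\,dW^j_t
\]
for scalar-, vector- or matrix-valued $\phi\in C^2$. We set $|\cG\phi|^2=\sum_j|\cG_j\phi|^2$.

There is a safe asset with constant price. The first $n$ coordinates of $Y$ are the risky prices. They have drift $\mu$, diffusion matrix $\sigma$, and an invertible covariance matrix $\Sigma=\sigma\sigma^\top$.

\subsection{Trading and Optimization without Frictions}
An investor with risk aversion $\gamma>0$ and discount rate $\rho>0$ chooses holdings $H$ to maximize $\E_\rho[H^\top\mu-\frac\gamma2|H|_\Sigma^2]$. The optimizer (the Merton portfolio) and the optimal value are
\[
\cM=\frac{\Sigma^{-1}\mu}{\gamma},\qquad V^0(y)=\frac\gamma2\,\E_\rho\big[|\cM|_\Sigma^2\big].
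\]
Both $\Sigma$ and $\cM$ are $C^2$ functions on $\cD$.

\subsection{Trading and Optimization with Frictions}
Fix a temporary impact $\Lambda\in\Spd_n$, a transient impact $C\in\Spd_n$, and a resilience $R>0$. A trading rate is a progressively measurable, locally integrable process $\dot H$. It drives the holdings and the price distortion through
\[
dH_t=\dot H_t\,dt,\quad H_0=h,\qquad dD_t=(-RD_t+C\dot H_t)\,dt,\quad D_0=d.
\]
The rate is \emph{admissible} if
\begin{equation}\label{eq:adm}
\|H\|+\|D\|<\infty\qquad\text{and}\qquad e^{-\rho t}\big(|H_t|^2+|D_t|^2\big)\to0\ \text{ a.s.\ as }t\to\infty.
\end{equation}
The value $V(d,h,y)$ is the supremum over admissible rates of
\begin{equation}\label{eq:J}
\cJ(d,h,y;\dot H)=\E_\rho\Big[H^\top(\mu-RD+C\dot H)-\frac\gamma2|H|_\Sigma^2-\frac12|\dot H|_\Lambda^2\Big].
\end{equation}

\section{Main Results}\label{s.main}

\subsection{Large-Liquidity Regime}
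For $\e>0$, let $\cJ^\e$ and $V^\e$ be the criterion and the value obtained on replacing $(\Lambda,C,R)$ by $(\e^2\Lambda,\e C,\e^{-1}R)$. The initial distortion is scaled to $\e d$.

\subsection{Inputs for the Expansion}
Put $\Theta:=1+|\Sigma|+|\cL\cM|+|\cG\cM|$.

\begin{asm}\label{asm:main}
\textup{(i)} There is $\underline m>0$ with $\Sigma\geq\underline mI_n$ on $\cD$.

\textup{(ii)} The function $y\mapsto\sup_{t\geq0}e^{-\rho t}\,\E[\Theta(Y_t^y)^4]$ is locally bounded.
\end{asm}

For $S\in\Spd_n$, define
\[
\Gamma=\begin{pmatrix}-RI_n&0\\0&0\end{pmatrix},\qquad
\hat C=\begin{pmatrix}C\\I_n\end{pmatrix},\qquad
\Psi[S]=\begin{pmatrix}2RC^{-1}&0\\0&\gamma S\end{pmatrix}.
\]

\begin{lem}\label{lem:riccati}
For each $S\in\Spd_n$, the Riccati equation
\begin{equation}\label{eq:riccati}
\Psi[S]+\Gamma A+A\Gamma=A\hat C\Lambda^{-1}\hat C^\top A
\end{equation}
has exactly one solution $A[S]\in\Spd_{2n}$, and $S\mapsto A[S]$ is smooth. Given $\underline m>0$, there is $c>0$ such that, for all $S,S'\geq\underline mI_n$,
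\begin{equation}\label{eq:Abounds}
c^{-1}I_{2n}\leq A[S]\leq c\,\Psi[S],\qquad |A[S]|\leq c|S|^{1/2},\qquad |A[S]-A[S']|\leq c|S-S'|.
\end{equation}
\end{lem}

\begin{proof}
See Appendix~\ref{s.app}.
\end{proof}

Write $\Psi(y)=\Psi[\Sigma(y)]$ and $A(y)=A[\Sigma(y)]$. Let $A_2$ be the lower right $n\times n$ block of $A$, and let $c_\cM=\sum_j(\cG_j\cM)(\cG_j\cM)^\top$ be the rate of quadratic variation of the Merton portfolio. The expansion involves the functions
\[
a=\frac12\mathrm{Tr}(c_\cM A_2),\qquad u(y)=\E_\rho[a],\qquad g(d,h)=h^\top d-\frac12d^\top C^{-1}d.
\]

\subsection{Value Expansion}

\begin{thm}\label{thm:expansion}
Under Assumption~\ref{asm:main}, the functions $V^0$ and $u$ are locally bounded. With $x=(d,h-\cM(y))\in\R^{2n}$, set
\[
\hat V^\e(\e d,h,y):=V^0(y)-\e\Big(u(y)+g(d,h)+\frac12x^\top A(y)x\Big).
\]
Then $V^\e(\e d,h,y)=\hat V^\e(\e d,h,y)+o(\e)$ as $\e\to0$, uniformly for $(d,h,y)$ in compact subsets of $\R^n\times\R^n\times\cD$.
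\end{thm}

\begin{proof}
See Sections~\ref{s.estimates} and~\ref{s.expansion}.
\end{proof}

\begin{rem}\label{rem:compare}
This contains Theorem~3.6 of EMK. Their Riccati solution is positive definite, hence equal to $A$, and their term $\e^2\varpi(\e^{-1/2}x,y)$ equals $\frac\e2x^\top A(y)x$. Their Assumption~3.1(i) is equivalent to ours. Their Assumption~3.1(ii) implies that $\int_0^\infty e^{-\rho t}f_y(t)\,dt$ is locally bounded in $y$, where
\[
f_y(t)=\sup_{s\leq t}\E\big[(\Theta^4+|\cG\Sigma|^4)(Y^y_s)\big].
\]
As $f_y$ is nondecreasing, $e^{-\rho t}f_y(t)\leq\rho\int_0^\infty e^{-\rho s}f_y(s)\,ds$, which gives our condition (ii). The remaining hypotheses of their theorem are not needed. These are the comparison principle, the smoothness of $V^0$, the moments of $\cL\Sigma$ and $\cG\Sigma$, and the regularity of $A$, which is automatic.
\end{rem}

\subsection{Almost-Optimal Policy}

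\begin{asm}\label{asm:policy}
We have $\cL A\leq\rho A$ on $\cD$, and $y\mapsto\E_\rho[|\cG\Sigma|^2|\cG\cM|^2]$ is locally bounded.
\end{asm}

\begin{thm}\label{thm:policy}
Under Assumptions~\ref{asm:main} and~\ref{asm:policy}, the feedback rate
\[
\dot H^\e_t=-\frac1\e\Lambda^{-1}\hat C^\top A(Y_t)\begin{pmatrix}D_t/\e\\H_t-\cM(Y_t)\end{pmatrix}
\]
is admissible for every $\e>0$. As $\e\to0$, locally uniformly in $(d,h,y)$,
\[
\cJ^\e(\e d,h,y;\dot H^\e)=V^\e(\e d,h,y)+o(\e).
\]
\end{thm}

\begin{proof}
See Section~\ref{s.policy}.
\end{proof}

This is the policy in Theorem~3.9 of EMK. The first part of Assumption~\ref{asm:policy} follows from their Assumption~3.7, and the second from the bound on $f_y$ in Remark~\ref{rem:compare}. We do not need the smoothness of $u$, nor their additional integrability, convergence, transversality and martingale conditions.

\section{Outline of the Proof and Initial Estimates}\label{s.estimates}

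\subsection{Outline of the Proof}
We first show that $(V^0-\cJ^\e)/\e-g(d,h)$ is close to a nonnegative tracking cost $\cC^\e$. It then remains to prove that $\inf\cC^\e$ converges to
\[
w:=u(y)+\frac12x^\top A(y)x.
\]
Both bounds on this infimum come from the It\^o formula in Lemma~\ref{lem:ito}.

From now on Assumption~\ref{asm:main} is in force, and $(d,h,y)$ ranges over a fixed compact set $\cK$. The letter $c$ stands for positive constants that depend only on the model and on $\cK$. By assumption,
\begin{equation}\label{eq:Theta}
\E[\Theta(Y_t)^4]\leq ce^{\rho t},\qquad\text{and hence}\qquad\E_\rho[\Theta^3]\leq c.
\end{equation}
The H\"older and Burkholder--Davis--Gundy inequalities give $\E[|\cM(Y_t)|^4]\leq c(1+t^4)e^{\rho t}$, so that $\E[(\Theta|\cM|^2)(Y_t)]\leq c(1+t^2)e^{3\rho t/4}$. Also, $0\leq a\leq c\Theta^{5/2}$ by \eqref{eq:Abounds}. Therefore
\begin{equation}\label{eq:bounded}
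\|\cM\|+V^0(y)+u(y)+w\leq c.
\end{equation}

\subsection{The Tracking Problem}
In the $\e$-problem, set
\[
v=\e\dot H,\qquad\tilde D=D/\e,\qquad\bar\cM=(0,\cM),\qquad X=(\tilde D,H)-\bar\cM.
\]
Then
\begin{equation}\label{eq:X}
dX_t=\frac1\e(\Gamma X_t+\hat Cv_t)\,dt-d\bar\cM(Y_t),\qquad X_0=x.
\end{equation}
If $K$ is a continuous matrix function on $\cD$, the feedback $v=-K(Y)X$ defines a trading rate. Indeed, along each path it turns the equation for $(\tilde D,H)$ into a linear ODE with continuous, adapted coefficients. The \emph{tracking cost} is
\[
\cC^\e(v):=\frac1{2\e}\E_\rho\big[|X|_\Psi^2+|v|_\Lambda^2\big].
\]
Assumption~\ref{asm:main}(i) gives $\|X\|^2+\|v\|^2\leq c\e\,\cC^\e(v)$. In particular,
\begin{equation}\label{eq:small}
\|X\|+\|X\|^2\leq c\sqrt\e\,\big(1+\cC^\e(v)\big)\qquad\text{for }\e\leq1.
\end{equation}
The next lemma disposes of the boundary terms at infinity.

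\begin{lem}\label{lem:trans}
Let $d\xi_t=\alpha_t\,dt+\beta_t\,dW_t$ with $\|\xi\|+\|\alpha\|+\|\beta\|<\infty$. Then $\sup_te^{-\rho t}|\xi_t|^2$ is integrable, and $e^{-\rho t}|\xi_t|^2\to0$ almost surely.
\end{lem}

\begin{proof}
On $[i,i+1]$ we have $\sup|\xi|\leq\inf|\xi|+2\sup|\xi-\xi_i|$. By Doob's inequality,
\[
\E\Big[\sup_{[i,i+1]}|\xi|^2\Big]\leq c\,\E\Big[\int_i^{i+1}\big(|\xi_t|^2+|\alpha_t|^2+|\beta_t|^2\big)dt\Big].
\]
Hence $\sum_{i\geq0}\sup_{t\in[i,i+1]}e^{-\rho t}|\xi_t|^2$ is integrable, and both claims follow.
\end{proof}

\begin{lem}\label{lem:tracking}
An admissible rate with $\cC^\e(v)=\infty$ has $\cJ^\e=-\infty$. A rate with $\cC^\e(v)<\infty$ is admissible, and for $\e\leq1$ it satisfies
\begin{equation}\label{eq:reduction}
\Big|\frac{V^0(y)-\cJ^\e(\e d,h,y;\dot H)}\e-g(d,h)-\cC^\e(v)\Big|\leq c\sqrt\e\,\big(1+\cC^\e(v)\big).
\end{equation}
\end{lem}

\begin{proof}
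The integrand of $\cJ^\e$ equals
\[
\frac\gamma2|\cM|_\Sigma^2-\frac12\big(|X|_\Psi^2+|v|_\Lambda^2\big)+r,\qquad r:=H^\top(Cv-R\tilde D)+R\tilde D^\top C^{-1}\tilde D.
\]
Young's inequality gives $r\leq\frac14|v|_\Lambda^2+c(|H|^2+|\tilde D|^2)$. For an admissible rate, $\cJ^\e$ is thus well defined, and it equals $-\infty$ if $\cC^\e(v)=\infty$.

Now let $\cC^\e(v)<\infty$. Then $(\tilde D,H)=X+\bar\cM$ and its time derivative have finite norm, so Lemma~\ref{lem:trans} yields \eqref{eq:adm}. Differentiation shows that $r=\e\frac{d}{dt}g(\tilde D,H)$. Integrating by parts and using \eqref{eq:adm}, we get
\[
\cJ^\e=V^0(y)-\e\,\cC^\e(v)-\e g(d,h)+\e\rho\,\E_\rho[g(\tilde D,H)].
\]
Since $|g(\tilde D,H)|\leq|\cM||X|+c|X|^2$, the claim follows from \eqref{eq:bounded} and \eqref{eq:small}.
\end{proof}

\subsection{Completing the Square}

\begin{lem}\label{lem:ito}
Let $S:\cD\to\Spd_n$ be of class $C^2$. Put $P=A[S]$ and
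\[
K^P=\Lambda^{-1}\hat C^\top P,\qquad a^P=\frac12\sum_j|\cG_j\bar\cM|_P^2,\qquad\ell^P=P\cL\bar\cM+\sum_j(\cG_jP)\cG_j\bar\cM.
\]
For any trading rate, the process $Z=X^\top P(Y)X$ satisfies
\begin{equation}\label{eq:ito}
\begin{split}
dZ={}&\frac1\e\Big(|v+K^PX|_\Lambda^2-|X|_{\Psi[S]}^2-|v|_\Lambda^2\Big)dt+\Big(2a^P+X^\top(\cL P)X-2X^\top\ell^P\Big)dt\\
&+\sum_j\Big(X^\top(\cG_jP)X-2X^\top P\,\cG_j\bar\cM\Big)dW^j.
\end{split}
\end{equation}
\end{lem}

\begin{proof}
The function $P$ is $C^2$ by Lemma~\ref{lem:riccati}. Apply It\^o's formula with \eqref{eq:X}. The coefficient of $\e^{-1}dt$ is $2X^\top P(\Gamma X+\hat Cv)$, and by \eqref{eq:riccati} this equals the first bracket.
\end{proof}

Note that $a^A=a$.

\section{Proof of the Value Expansion}\label{s.expansion}

\subsection{Truncation}
Choose smooth functions $\chi_k:\cD\to[0,1]$ with compact support in $\cD$ that increase pointwise to $1$. Define
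\[
S_k=\chi_k\Sigma+(1-\chi_k)\underline mI_n,\qquad P_k=A[S_k],
\]
and let $K_k,a_k,\ell_k$ be the corresponding functions from Lemma~\ref{lem:ito}. Then
\begin{equation}\label{eq:Sk}
\underline mI_n\leq S_k\leq\Sigma,\qquad|\Sigma-S_k|\leq(1-\chi_k)\Theta.
\end{equation}
Constants that may also depend on $k$ are written $c_k$; \emph{the constants $c$ never depend on $k$.} Since $P_k$ is $C^2$ and constant outside a compact set, and by \eqref{eq:Abounds},
\begin{equation}\label{eq:Pk}
|P_k|+|\cL P_k|+|\cG P_k|\leq c_k,\qquad|\ell_k|\leq c_k\Theta,\qquad0\leq a_k\leq c\,\Theta^{5/2}.
\end{equation}
The effect of the truncation is measured by
\[
\eta_k:=\sup_{\cK}\,\sup_{t\geq0}\,e^{-\rho t/2}\,\E\big[1-\chi_k(Y_t^y)\big]\in[0,1].
\]
The coefficients of $Y$ are Lipschitz, so these expectations are continuous in $(t,y)$. They decrease to zero as $k\to\infty$, uniformly on compact sets by Dini's theorem. The exponential factor takes care of large $t$, and thus $\eta_k\to0$.

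Put $w_k:=\E_\rho[a_k]+\frac12x^\top P_k(y)x\geq0$. By \eqref{eq:Abounds} and \eqref{eq:Sk}, we have $|A-P_k|\leq c(1-\chi_k)\Theta$ and therefore $|a-a_k|\leq c(1-\chi_k)\Theta^3$. H\"older's inequality and \eqref{eq:Theta} give
\begin{equation}\label{eq:wk}
|w-w_k|\leq c\eta_k+c\int_0^\infty e^{-\rho t}\big(\eta_ke^{\rho t/2}\big)^{1/4}e^{3\rho t/4}\,dt\leq c\,\eta_k^{1/4}.
\end{equation}

\subsection{The Cost Identity and the Lower Bound}

\begin{prop}\label{prop:identity}
If $\e\leq1$ and $\cC^\e(v)<\infty$, then
\begin{equation}\label{eq:identity}
\cC^\e(v)=w_k+\frac1{2\e}\E_\rho\big[|v+K_kX|_\Lambda^2\big]+\frac\gamma{2\e}\E_\rho\big[|H-\cM|_{\Sigma-S_k}^2\big]+\mathcal E,
\end{equation}
where $|\mathcal E|\leq c_k\sqrt\e\,(1+\cC^\e(v))$.
\end{prop}

\begin{proof}
Use \eqref{eq:ito} with $S=S_k$. Stop $e^{-\rho t}Z_t$ along bounded stopping times $\tau_i\uparrow\infty$ that reduce its local martingale part, and take expectations. The processes $X$, $v$ and $\Theta$ have finite norm, so the drift is integrable on $\Omega\times[0,\infty)$ by \eqref{eq:Pk}. Lemma~\ref{lem:trans} applies to $X$, so $\E[e^{-\rho\tau_i}Z_{\tau_i}]\to0$ by dominated convergence. Since $|X|_\Psi^2-|X|_{\Psi[S_k]}^2=\gamma|H-\cM|^2_{\Sigma-S_k}$, the limit $i\to\infty$ gives \eqref{eq:identity} with
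\[
\mathcal E=\E_\rho\Big[\frac12X^\top(\cL P_k-\rho P_k)X-X^\top\ell_k\Big].
\]
By \eqref{eq:Pk} and \eqref{eq:Theta}, $|\mathcal E|\leq c_k(\|X\|^2+\|X\|)$. Now use \eqref{eq:small}.
\end{proof}

Both expectations in \eqref{eq:identity} are nonnegative. For $\e\leq1$ we conclude that
\begin{equation}\label{eq:lower}
(1+c_k\sqrt\e)\inf_v\cC^\e(v)\geq w_k-c_k\sqrt\e.
\end{equation}

\subsection{The Upper Bound}
The feedback $v=-K_kX$ cancels the first expectation in \eqref{eq:identity}. For the second we need a moment estimate whose constants do not depend on $k$.

\begin{lem}\label{lem:moment}
There are $\kappa,c>0$ independent of $k$, and $\e_k\in(0,1]$, such that the feedback $v=-K_kX$ satisfies
\[
\frac1\e\,\E\big[|X_t|^3\big]^{2/3}\leq c\Big(\frac1\e e^{-2\kappa t/\e}+e^{2\rho t/3}\Big)\qquad\text{for all }t\geq0,\ \e\leq\e_k.
\]
\end{lem}

\begin{proof}
Let $Z=X^\top P_kX$ and $U=1+Z/\e$. By \eqref{eq:Abounds}, we have $|X|^2\leq cZ$, $U_0\leq c/\e$, and $\Psi[S_k]\geq4\kappa P_k$ for some $\kappa>0$ independent of $k$. By \eqref{eq:Pk} and the inequalities of Young and Cauchy--Schwarz,
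\[
2|X^\top\ell_k|\leq\Theta^2+c_kZ,\qquad\sum_j\big(X^\top P_k\cG_j\bar\cM\big)^2\leq2a_kZ\leq c\,\Theta^{5/2}Z.
\]
Hence \eqref{eq:ito} shows that $dU=\alpha\,dt+\beta\,dW$ with
\[
\alpha\leq\frac1\e\big(-4\kappa U+c\,\Theta^{5/2}\big)+c_kU,\qquad|\beta|^2\leq\frac c\e\,\Theta^{5/2}U+c_kU^2.
\]
The drift of $U^{3/2}$ therefore satisfies
\[
\frac32U^{1/2}\alpha+\frac38U^{-1/2}|\beta|^2\leq\frac1\e\big(-6\kappa U^{3/2}+c\,\Theta^{5/2}U^{1/2}\big)+c_kU^{3/2}\leq\frac1\e\big(-3\kappa U^{3/2}+c\,\Theta^4\big).
\]
In the last step we took $\e$ so small that $\e c_k\leq2\kappa$. We also used Young's inequality to bound the mixed term by $\kappa U^{3/2}+c\,\Theta^{15/4}$, and $\Theta\geq1$.

Multiply $U_t^{3/2}$ by $e^{3\kappa t/\e}$, localize, and apply Fatou's lemma. With \eqref{eq:Theta} this yields
\[
\E\big[U_t^{3/2}\big]\leq U_0^{3/2}e^{-3\kappa t/\e}+\frac c\e\int_0^te^{-3\kappa(t-s)/\e}e^{\rho s}\,ds\leq c\big(\e^{-3/2}e^{-3\kappa t/\e}+e^{\rho t}\big).
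\]
Raise this to the power $2/3$ and use $|X|^2/\e\leq cU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Local boundedness of $V^0$ and $u$ was shown in \eqref{eq:bounded}. Let $\e\leq\e_k$ and $v=-K_kX$. Lemma~\ref{lem:moment} gives $\|X\|<\infty$, and hence $\|v\|<\infty$. Next, use \eqref{eq:Sk}, H\"older's inequality with exponents $12$, $4$ and $3/2$, and Lemma~\ref{lem:moment}:
\begin{align*}
\frac1\e\E_\rho\big[|H-\cM|^2_{\Sigma-S_k}\big]
&\leq\frac1\e\E_\rho\big[(1-\chi_k)\,\Theta\,|X|^2\big]\\
&\leq c\int_0^\infty e^{-\rho t}\big(\eta_ke^{\rho t/2}\big)^{1/12}e^{\rho t/4}\Big(\frac1\e e^{-2\kappa t/\e}+e^{2\rho t/3}\Big)dt\leq c\,\eta_k^{1/12}.
\end{align*}
The last step holds because $\frac1{24}+\frac14+\frac23<1$. As $S_k$ is bounded, these estimates show that $\cC^\e(v)<\infty$. Proposition~\ref{prop:identity} now gives
\[
(1-c_k\sqrt\e)\,\cC^\e(v)\leq w_k+c\,\eta_k^{1/12}+c_k\sqrt\e.
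\]
Combine this with \eqref{eq:lower}, \eqref{eq:wk} and \eqref{eq:bounded}. After decreasing $\e_k$ if necessary,
\[
\big|\inf_v\cC^\e(v)-w\big|\leq c\,\eta_k^{1/12}+c_k\sqrt\e\qquad\text{for }\e\leq\e_k.
\]
By Lemma~\ref{lem:tracking}, $V^\e$ is the supremum of $\cJ^\e$ over the rates of finite tracking cost. Taking infima over these rates in the two inequalities contained in \eqref{eq:reduction}, we obtain for small $\e$ that
\begin{equation}\label{eq:final}
\sup_\cK\Big|\frac{V^0(y)-V^\e(\e d,h,y)}\e-g(d,h)-w\Big|\leq c\,\eta_k^{1/12}+c_k\sqrt\e.
\end{equation}
Let first $\e\to0$ and then $k\to\infty$.
\end{proof}

\begin{rem}
If $\Sigma$ is constant, the proof works with $\chi_k\equiv1$, for which $\eta_k=0$. In this case \eqref{eq:final} improves the remainder in Theorem~\ref{thm:expansion} to $O(\e^{3/2})$.
\end{rem}

\section{Asymptotically Optimal Portfolios}\label{s.policy}

For the untruncated feedback only an upper bound on the cost is needed, and the one-sided condition $\cL A\leq\rho A$ provides it.

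\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Apply Lemma~\ref{lem:ito} with $S=\Sigma$. The rate $\dot H^\e$ corresponds to $v=-K^AX$. The Lipschitz bound in \eqref{eq:Abounds} gives $|\cG_jA|\leq c|\cG_j\Sigma|$, so that
\[
|\ell^A|\leq c\,\Theta^{3/2}+c\,|\cG\Sigma||\cG\cM|.
\]
Thus $\|\ell^A\|\leq c$ by \eqref{eq:Theta} and Assumption~\ref{asm:policy}. For $\delta\in(0,1)$, Young's inequality yields $2|X^\top\ell^A|\leq\frac\delta\e|X|_\Psi^2+\frac{c\e}\delta|\ell^A|^2$. Since $\cL A\leq\rho A$, the drift of $e^{-\rho t}Z_t$ is at most
\[
e^{-\rho t}\Big(-\frac{1-\delta}\e\big(|X|_\Psi^2+|v|_\Lambda^2\big)+2a+\frac{c\e}\delta|\ell^A|^2\Big).
\]
Localize, take expectations, and discard the nonnegative terminal value. By monotone convergence,
\[
(1-\delta)\,\cC^\e(v)\leq w+c\e/\delta\qquad\text{for every }\e>0.
\]
The cost is therefore finite, and $\dot H^\e$ is admissible by Lemma~\ref{lem:tracking}. For $\e\leq1/4$, the choice $\delta=\sqrt\e$ gives $\cC^\e(v)\leq w+c\sqrt\e$. By \eqref{eq:reduction} and Theorem~\ref{thm:expansion}, uniformly on $\cK$,
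\[
\hat V^\e-c\e^{3/2}\leq\cJ^\e(\,\cdot\,;\dot H^\e)\leq V^\e=\hat V^\e+o(\e).\qedhere
\]
\end{proof}

\appendix
\section{Additional Proofs}\label{s.app}

We use the following classical theorem; see \citet{K60} or \citet[Section~8.4]{S98}.

\emph{Let $(\Gamma,\hat C)$ be a controllable pair, and let $\Psi$ and $\Lambda$ be symmetric positive definite. Then the equation $\Psi+\Gamma^\top A+A\Gamma=A\hat C\Lambda^{-1}\hat C^\top A$ has exactly one symmetric positive definite solution $A$. All eigenvalues of $F=\Gamma-\hat C\Lambda^{-1}\hat C^\top A$ have negative real part. For every $x$,}
\begin{equation}\label{eq:LQ}
x^\top Ax=\min_v\int_0^\infty\big(|\xi|_\Psi^2+|v|_\Lambda^2\big)dt,\qquad\dot\xi=\Gamma\xi+\hat Cv,\quad\xi(0)=x,
\end{equation}
\emph{and the minimum is attained by $v=-\Lambda^{-1}\hat C^\top A\xi$.}

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
\emph{Step 1: Existence and smoothness.} The matrix $(\hat C,\Gamma\hat C)=\left(\begin{smallmatrix}C&-RC\\I_n&0\end{smallmatrix}\right)$ is invertible. Our pair is thus controllable, and $A[S]$ exists and is unique. The linearization of \eqref{eq:riccati} in $A$ is $\Delta\mapsto F^\top\Delta+\Delta F$. It is invertible on symmetric matrices because $F$ is stable. The implicit function theorem provides a smooth local branch of positive definite solutions, which equals $A[\cdot]$ by uniqueness. Moreover, \eqref{eq:LQ} shows that $A[S]\geq A[\underline mI_n]\geq c^{-1}I_{2n}$ for $S\geq\underline mI_n$.

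\emph{Step 2: Splitting off the temporary impact.} Let $S\geq\underline mI_n$. No constant below depends on $S$. Put $T=\gamma\Lambda^{-1/2}S\Lambda^{-1/2}$ and $G=\Lambda^{1/2}T^{1/2}\Lambda^{1/2}$. Since $T\geq c^{-1}I_n$,
\[
G\Lambda^{-1}G=\gamma S,\qquad c^{-1}I_n\leq G\leq cS,\qquad|G|\leq c|S|^{1/2}.
\]
Consider a control in \eqref{eq:LQ} whose state $\xi=(\xi_1,\xi_2)$ starts at $x=(x_1,x_2)$ and satisfies $\xi_2(t)\to0$. Set $\omega=v+\Lambda^{-1}G\xi_2$. Then $|\omega|_\Lambda^2=|v|_\Lambda^2+\gamma|\xi_2|_S^2+\frac d{dt}|\xi_2|_G^2$, so the cost of this control is
\begin{equation}\label{eq:split}
|x_2|_G^2+\int_0^\infty\big(|\omega|_\Lambda^2+2R|\xi_1|_{C^{-1}}^2\big)dt.
\end{equation}
With $z=\xi_1-C\xi_2$, the dynamics read $\Lambda\dot\xi_2=-G\xi_2+\Lambda\omega$ and $\dot z=-Rz-RC\xi_2$. By Young's inequality,
\[
\frac d{dt}|\xi_2|_\Lambda^2\leq-c^{-1}|\xi_2|^2+c|\omega|^2,\qquad\frac d{dt}|z|^2\leq-R|z|^2+c|\xi_2|^2.
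\]
Integrating these two inequalities, we find
\begin{equation}\label{eq:energy}
\int_0^\infty|\xi|^2dt\leq c|x|^2+c\int_0^\infty|\omega|^2dt.
\end{equation}

\emph{Step 3: The bounds.} The control with $\omega=0$ makes $\xi_2$ decay exponentially. By \eqref{eq:split} and \eqref{eq:energy}, it shows that
\[
x^\top A[S]x\leq|x_2|_G^2+c|x|^2.
\]
This gives $A[S]\leq c\Psi[S]$ and $|A[S]|\leq c|S|^{1/2}$.

The optimal state also tends to zero. Comparing \eqref{eq:split} with the last display, the optimal control has $\int_0^\infty|\omega|^2dt\leq c|x|^2$. Hence $\int_0^\infty|\xi|^2dt\leq c|x|^2$ by \eqref{eq:energy}. Using this control in the problem for $S'$, we obtain
\[
x^\top\big(A[S']-A[S]\big)x\leq\gamma\int_0^\infty\xi_2^\top(S'-S)\xi_2\,dt\leq c|S'-S||x|^2.
\]
Exchanging $S$ and $S'$ proves the Lipschitz bound.
\end{proof}

\end{document}
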